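# Optimal complexity of convex minimization under pointwise bounds on the Hessian spectrum: a limited memory adaptive trust-region approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a twice continuously differentiable convex function on $\mathbb R^n$ whose Hessian eigenvalues are bounded at each point. The eigenvectors may vary freely, and no modulus of continuity of the Hessian is given. Suppose that at every point the eigenvalues above $\ell$, each divided by $\ell$, have product at most $e^m$. Suppose also that a minimizer lies within a known distance $R$ of the starting point. We give a trust-region-type method with an adaptive radius that stores $O(m)$ vectors, does not know $\ell$, and reaches accuracy $\varepsilon$ with $O(m+m\sqrt{\ell R^2/\varepsilon})$ function and gradient evaluations. For small $\varepsilon$ and large $n$, no deterministic method improves this by more than an absolute constant, even with exact Hessians and unlimited storage. Matching bounds also hold for strongly convex functions with a known modulus that is small relative to $\ell$. Thus, up to a logarithm, $r$ sufficiently large eigenvalues multiply the worst-case cost by $r$, whereas for quadratics they only add $r$ to it. If the $i$-th eigenvalue is everywhere at most $Li^{-\beta}$ with $\beta\ne2$, the optimal dimension-free error of deterministic methods after $N$ evaluations has order $LR^2N^{-\max\{2,\beta\}}$.

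**Keywords:** Unconstrained optimization, limited memory technique, adaptive radius, Hessian spectrum, oracle complexity.

**MSC(2020):** Primary: 90C25; Secondary: 90C60, 90C06, 65K05.

## 1. Introduction

In many large problems, ill-conditioning is caused by a few stiff directions that change from one point to another. We consider

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1.1}$$

where $f$ is twice continuously differentiable. We write $g(x)=\nabla f(x)$, denote the eigenvalues of $\nabla^2f(x)$ by $\lambda_1(x)\ge\dots\ge\lambda_n(x)$, and use the Euclidean norm.

**Motivation & history.** Ahookhosh, Amini, Kimiaei and Peyghami [1] combined an adaptive trust-region radius with the compact limited memory BFGS matrices of [4]. They proved global convergence assuming bounded model Hessians and an angle condition. The size of the memory plays no role in their theorems. Yet their model, a multiple of the identity plus a low-rank term that is continually replaced, expresses a definite expectation. If only a few directions are stiff *at each point*, then a small memory and a suitable radius should remove their effect. We ask whether any method can meet this expectation, and at what cost.

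Let $f$ be convex, with a minimizer within distance $R$ of the starting point, and suppose that

$$\lambda_1(x)\le L,\qquad \lambda_{r+1}(x)\le\ell<L\qquad\text{for all }x.\tag{1.2}$$

A typical example is a smoothed penalty function $f_0(x)+h(c_1(x),\dots,c_r(x))$. The curvature of $h$ contributes a Hessian term of rank at most $r$, whose range turns with the gradients of the $c_i$. A single matrix that dominates all the Hessians may then have every eigenvalue of order $L$.

For quadratics satisfying (1.2), conjugate gradients need $O(r+\sqrt{\ell R^2/\varepsilon})$ steps; see [2]. For general convex functions, Nesterov's method [17] needs $O(\sqrt{LR^2/\varepsilon})$ evaluations, which is optimal in high dimension when only $L$ is given [16]. Liu et al. [15] obtained faster rates from pointwise spectral bounds, but their estimates grow polynomially with a Lipschitz constant of the Hessian. The quasi-Newton acceleration of Jiang and Mokhtari [11] also uses that constant, depends on $n$, and stores a full matrix. Recent complexity bounds for limited memory trust-region models [8] use bounds on the norms of the model matrices. Bundle methods can exploit a small number of unknown smooth pieces [14, 19], but (1.2) supplies no such pieces. To our knowledge, it was not known whether (1.2) alone permits a dimension-free bound with logarithmic dependence on $L$.

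**Content.** We work with the condition

$$\prod_{i=1}^n\max\Big\{1,\frac{\lambda_i(x)}{\ell}\Big\}\le e^m\qquad\text{for all }x\in\mathbb R^n,\tag{1.3}$$

where $m\ge1$ is an integer and $\ell>0$. It follows from (1.2) when $m\ge r\ln(L/\ell)$. For deterministic methods, in the worst case over all dimensions, we prove that the complexity under (1.3) is

$$\Theta\Big(m\sqrt{\frac{\ell R^2}{\varepsilon}}\Big)\qquad\text{and}\qquad\Theta\Big(m\sqrt{\frac\ell\mu}\,\ln\frac{\mu R^2}{\varepsilon}\Big).\tag{1.4}$$

The first bound is for convex functions and $\varepsilon<2^{-29}\ell R^2$. The second is for $\mu$-strongly convex functions with $\ell\ge2^{24}\mu$ and $\varepsilon\le\mu R^2/8$. All implied constants are absolute.

The upper bounds are attained with $O(m)$ stored vectors, given $R$ and $\mu$ but not $\ell$. The lower bounds allow exact Hessians and unlimited storage. Under (1.2) with $L\ge r^3\ell$, the complexity for small $\varepsilon$ is therefore $r\sqrt{\ell R^2/\varepsilon}$, up to a factor $O(1+\ln(L/\ell))$. Moving stiff directions can be removed, but their cost is multiplicative.

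We also determine, up to logarithms, the complexity for arbitrary pointwise bounds $\lambda_i(x)\le\ell_i$, and we give an upper bound for weakly convex functions. The main new tools are a determinant inequality for gradient differences (Lemma 3.2) and a family of hard functions whose Hessian spectra decay at every point (Lemma 4.1).

Section 2 describes the algorithm, and Section 3 bounds its cost. Section 4 proves the lower bounds and compares the rates. Section 5 concludes.

## 2. The new algorithm: motivation and structure

Without a continuity estimate for the Hessian, there is no given radius on which a quadratic model is accurate. We therefore build a piecewise linear model, and use a matrix of the form identity plus low rank to choose the trial points. We will show that, after scaling, the gradients collected in one iteration span a small volume. They can thus be handled as in a low-dimensional cutting-plane method and then discarded.

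An *evaluation* returns $f$ and $g$ at one point. If a zero gradient is met, the whole algorithm stops and returns that point. We exclude this case below. Arithmetic and the solution of auxiliary problems are assumed exact.

> **Scheme 1: Construction of a model with center $w$ and radius $\Delta$**
>
> **Step 1.** Set $M=13m$ and $\sigma=\Delta/\sqrt m$. For $u\in\mathbb R^n$ and symmetric $H\succ0$, define
> $$\Phi(u,H)=\sigma^{-2}\|u-w\|^2+\operatorname{tr}(H-I)-\ln\det H.$$
> **Step 2.** For $t=1,\dots,M$, let $(u_t,H_t)$ solve
> $$\min\Phi(u,H)\quad\text{subject to}\quad \sigma\sqrt{g_i^THg_i}\le g_i^T(u_i-u),\quad 1\le i<t,\tag{2.1}$$
> and evaluate $f(u_t)$ and $g_t=g(u_t)$.
>
> **Step 3.** Return the points $u_t$ and the model $\varphi=\max_t\varphi_t$, where $\varphi_t(u)=f(u_t)+g_t^T(u-u_t)$.

The constraints say that the ellipsoid $\{u+\sigma H^{1/2}v:\|v\|\le1\}$ satisfies all earlier cuts. The radius acts through the penalty in $\Phi$. This is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [18]. Subproblems of the same form occur in confidence-weighted learning [7].

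The scheme needs limited memory. Let $P$ be the orthogonal projector onto the span of $g_1,\dots,g_{t-1}$. Replacing $(u,H)$ by $(w+P(u-w),\,PHP+I-P)$ preserves the constraints and, by Fischer's determinant inequality, does not increase $\Phi$. Hence (2.1) reduces to a problem in dimension less than $M$, which is convex in $(u,H^{1/2})$.

The next scheme receives a point $x$, a bound $\Gamma$ on its optimality gap, and a point $z$ within distance $D$ of a minimizer.

> **Scheme 2: Halving the gap, with input $(x,\Gamma,z,D)$**
>
> Set $p=1$ and $s=0$. Repeat Steps 1–4 while $s<3$, and then return $x$.
>
> **Step 1.** Set $\tau=2^{-p}$, $\delta=\tau\Gamma/2$, $\Delta=\tau^{3/2}D$ and $w=(1-\tau)x+\tau z$.
>
> **Step 2.** Run Scheme 1 with $(w,\Delta)$. Also evaluate at the Cauchy-type point $u_0=x-\delta g(x)/\|g(x)\|^2$. Let $\hat x$ have the least function value among $u_0,\dots,u_M$, and set $\rho=(f(x)-f(\hat x))/\delta$.
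>
> **Step 3.** If $\rho\ge1/2$, set $x\leftarrow\hat x$ and $s\leftarrow s+\tau$. The iteration is *successful*.
>
> **Step 4.** If $\rho<1/2$, let $Q=\{u:\varphi(u)\le f(x)-\Gamma/2\}$. If $Q$ is empty, return $x$. Otherwise let $z^+$ be the projection of $z$ onto $Q$.
> - If $\|z^+-z\|^2\ge\tau D^2$, set $z\leftarrow z^+$ and $s\leftarrow s+\tau$. This is a *null* iteration.
> - Otherwise set $p\leftarrow p+1$. The iteration is *unsuccessful*.

As in [1], the radius is a reference length times $c^p$, and $p$ increases after a failure. The projection comes from level methods [13] and their accelerated versions [12]. The exponent $3/2$ is that of acceleration with a ball oracle [6]. For other combinations of cutting planes with acceleration, see [3, 20].

> **Algorithm 1: Limited memory algorithm with adaptive radius**
>
> **Input:** $x_0$, $R>0$, an integer $m\ge1$, $\mu\ge0$, $\varepsilon>0$.
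>
> 1. Run Scheme 1 with $(x_0,R)$, and let $x$ be its best point.
> 2. Set $\Gamma=f(x)-\min\{\varphi(u):\|u-x_0\|\le R\}$.
> 3. While $\Gamma>\varepsilon$:
>    - if $2\Gamma<\mu R^2$, set $(z,D)=(x,\sqrt{2\Gamma/\mu})$, and otherwise set $(z,D)=(x_0,R)$;
>    - replace $x$ by the output of Scheme 2, and set $\Gamma\leftarrow\Gamma/2$.
> 4. Return $x$.

The projection onto $Q$ and the minimization in line 2 also reduce to the span of the $M$ stored gradients. The algorithm thus keeps $13m+O(1)$ vectors of length $n$. Apart from convex subproblems whose size depends only on $m$, it uses $O(mn)$ operations per evaluation.

## 3. Convergence analysis

We make two assumptions.

**(H1)** The function $f$ is twice continuously differentiable on $\mathbb R^n$, satisfies $\nabla^2f\succeq\mu I$ with $\mu\ge0$, and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We put $f^*=f(x^*)$.

**(H2)** Condition (1.3) holds for the chosen $m$ and some $\ell>0$.

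**Remark 3.1.** These assumptions give $\lambda_1(x)\cdots\lambda_j(x)\le e^m\ell^j$ for $j\le n$. In particular, $g$ is Lipschitz continuous with constant $e^m\ell$. For $\zeta\ge0$ we have $\max\{1,(\lambda+\zeta)/(\ell+\zeta)\}\le\max\{1,\lambda/\ell\}$. Hence adding $\zeta I$ to the Hessian preserves (H2), with $\ell+\zeta$ in place of $\ell$.

The first lemma turns the pointwise condition into an inequality for gradients at different points. It uses a comparison argument of the kind familiar from the Monge–Ampère equation [9], applied to a low-dimensional section of the conjugate function.

**Lemma 3.2.** *Suppose that (H1) and (H2) hold. Let $x,u_1,\dots,u_j$ be arbitrary points, let $\delta>0$, and put*

$$\alpha_t=f(x)-f(u_t)-g(u_t)^T(x-u_t)\ge0,\qquad b_t=\frac{g(u_t)-g(x)}{\delta+\alpha_t}.$$

*Then $B=[b_1,\dots,b_j]$ satisfies*

$$\det(B^TB)\le e^m\Big(\frac{54j\ell}{\delta}\Big)^j.\tag{3.1}$$

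*Proof.* We may assume that $B$ has rank $j$. Fix $\zeta>0$ and let

$$h(d)=f(x+d)-f(x)-g(x)^Td+\tfrac\zeta2\|d\|^2.$$

The conjugate $h^*$ is twice continuously differentiable on $\mathbb R^n$, and each of its Hessians is the inverse of a Hessian of $h$. By eigenvalue interlacing and Remark 3.1,

$$\det\big(B^T\nabla^2h^*(v)B\big)\ge e^{-m}(\ell+\zeta)^{-j}\det(B^TB)\qquad\text{for all }v.\tag{3.2}$$

Since $h\ge0=h(0)$, we have $h^*\ge0=h^*(0)$. Convexity of $f$ gives $h(d)\ge(g(u_t)-g(x))^Td-\alpha_t$, so $h^*(g(u_t)-g(x))\le\alpha_t$. Convexity of $h^*$ now yields $h^*(\delta b_t)\le\delta$, and hence

$$0\le h^*(\delta Bs/j)\le\delta\qquad\text{for all }s\in[0,1]^j.$$

On the open cube, consider

$$\Psi(s)=h^*(\delta Bs/j)+\frac{2\delta}{j}\sum_{t=1}^j\ln\sin(\pi s_t).$$

This function tends to $-\infty$ at the boundary, so it has an interior maximizer $s$. Its value at the center is nonnegative. Thus $\Psi(s)\ge0$, which implies $\prod_t\sin^{-2}(\pi s_t)\le e^j$. The condition $\nabla^2\Psi(s)\preceq0$ reads

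$$B^T\nabla^2h^*(\delta Bs/j)B\preceq\frac{2\pi^2j}{\delta}\operatorname{diag}\big(\sin^{-2}(\pi s_t)\big).$$

The determinant of the left side is therefore at most $(2\pi^2ej/\delta)^j$. Combine this with (3.2), use $2\pi^2e<54$, and let $\zeta\to0$. ∎

Let $\Phi_t$ be the optimal value of (2.1), for $1\le t\le M+1$. The next proof adapts the volume reduction argument for inscribed ellipsoids [18].

**Lemma 3.3.** *Each problem (2.1) has a solution, and $\Phi_{M+1}>3m$.*

*Proof.* By translating and scaling, assume $w=0$ and $\sigma=1$. The sublevel sets of $\Phi$ are compact. Each half of an ellipsoid contains a nondegenerate ellipsoid, so all the problems are feasible by induction. Hence solutions exist, and $\Phi_1=0$.

Let $(u,H)=(u_t,H_t)$, and let $(u',H')$ solve problem $t+1$. Write $H'=PP^T$ and $H=PE^2P^T$, with $P$ invertible and $E$ positive diagonal. Put $\bar u=(u+u')/2$, $v=(u-u')/2$ and

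$$H_a=P\Big(\frac{E+I}2\Big)^2P^T,\qquad H_b=PEP^T+vv^T.$$

For $i<t$, the slacks $\beta=g_i^T(u_i-u)$ and $\beta'=g_i^T(u_i-u')$ satisfy $\beta\ge\|EP^Tg_i\|$ and $\beta'\ge\|P^Tg_i\|$. The triangle and Cauchy–Schwarz inequalities give

$$g_i^TH_ag_i\le\frac{(\beta+\beta')^2}4,\qquad g_i^TH_bg_i\le\beta\beta'+\frac{(\beta-\beta')^2}4=\frac{(\beta+\beta')^2}4.$$

Thus $(\bar u,\bar H)$ is feasible for problem $t$ for either choice $\bar H\in\{H_a,H_b\}$. Both choices satisfy $\bar H\preceq(H+H')/2+vv^T$. Also $\|\bar u\|^2+\|v\|^2=(\|u\|^2+\|u'\|^2)/2$. Consequently,

$$\Phi_t\le\Phi(\bar u,\bar H)\le\frac{\Phi_t+\Phi_{t+1}}2-\ln\frac{\det\bar H}{\det(PEP^T)}.$$

Let $d$ be the largest entry of $E$. If $d\ge2$, the determinant ratio for $H_a$ is at least $(1+d)^2/(4d)\ge9/8$.

If $d<2$, we use the new constraint $2g_t^Tv\ge\|P^Tg_t\|>0$, which implies $\|P^{-1}v\|\ge1/2$. The ratio for $H_b$ is then at least $1+1/(4d)\ge9/8$.

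In both cases $\Phi_{t+1}\ge\Phi_t+2\ln(9/8)$. The claim follows from $26\ln(9/8)>3$. ∎

Together, the two lemmas show that no point of the trust region satisfies all the cuts with a large margin.

**Lemma 3.4.** *Suppose that (H1) and (H2) hold, and run Scheme 1 with $(w,\Delta)$. Let $x$ and $\delta$ satisfy*

$$\delta\ge2^{16}\ell\Delta^2,\qquad\|g(x)\|^2\le e^m\ell\delta,$$

*and put $\alpha_t=f(x)-\varphi_t(x)$. If a point $y$ satisfies*

$$f(u_t)-\varphi_t(y)\ge\tfrac12(\delta+\alpha_t),\qquad t=1,\dots,M,\tag{3.3}$$

*then $\|y-w\|>\Delta$.*

*Proof.* Put $a_t=2\sigma g_t/(\delta+\alpha_t)$ and $H=(I+\sum_ta_ta_t^T)^{-1}$. Then $H\preceq I$ and $a_t^THa_t\le1$. The left side of (3.3) equals $g_t^T(u_t-y)$, so $(y,H)$ is feasible for problem $M+1$. Lemma 3.3 gives

$$3m<\frac{m\|y-w\|^2}{\Delta^2}+\ln\det H^{-1}.\tag{3.4}$$

Define $B=[b_1,\dots,b_M]$ as in Lemma 3.2. We have $a_ta_t^T\preceq8\sigma^2\big(b_tb_t^T+\delta^{-2}g(x)g(x)^T\big)$ and $M\sigma^2=13\Delta^2$. Therefore

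$$\det H^{-1}\le\Big(1+\frac{104\Delta^2\|g(x)\|^2}{\delta^2}\Big)\det(I+8\sigma^2B^TB).$$

The first factor is at most $1+104\cdot2^{-16}e^m\le e^m$. Expand the second in principal minors and apply (3.1) to each of them. Using $\binom Mj\le(eM/j)^j$ and $432\cdot13e<2^{14}$, we obtain

$$\det(I+8\sigma^2B^TB)\le1+e^m\sum_{j=1}^M\Big(\frac{432\,eM\sigma^2\ell}{\delta}\Big)^j\le1+e^m\sum_{j\ge1}4^{-j}\le e^m.$$

Hence $\ln\det H^{-1}\le2m$, and (3.4) proves the lemma. ∎

**Lemma 3.5.** *Suppose that (H1) and (H2) hold, and that the input of Scheme 2 satisfies $f(x)-f^*\le\Gamma$ and $\|z-x^*\|\le D$. Put*

$$T=\max\big\{1,\sqrt{2^{17}\ell D^2/\Gamma}\big\}.$$

*Then the scheme uses at most $112mT$ evaluations, and its output satisfies $f(x)-f^*\le\Gamma/2$.*

*Proof.* We first show that an iteration with $\tau\le1/T$ cannot be unsuccessful. In such an iteration $\delta\ge2^{16}\ell\Delta^2$. Suppose that $\rho<1/2$ and $Q\ne\emptyset$. By Remark 3.1,

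$$f(x)-\frac\delta2<f(u_0)\le f(x)-\delta+\frac{e^m\ell\delta^2}{2\|g(x)\|^2},$$

so $\|g(x)\|^2<e^m\ell\delta$. Let $y=(1-\tau)x+\tau z^+$. Since $z^+\in Q$,

$$\varphi_t(y)\le(1-\tau)(f(x)-\alpha_t)+\tau(f(x)-\Gamma/2)=f(x)-(1-\tau)\alpha_t-\delta.$$

Together with $f(u_t)>f(x)-\delta/2$ and $\tau\le1/2$, this gives (3.3). By Lemma 3.4, $\tau\|z^+-z\|=\|y-w\|>\tau^{3/2}D$. The iteration is therefore null.

It follows that $\tau\ge1/(2T)$ throughout. There are at most $\log_2T$ unsuccessful iterations and at most $6T+1$ others. This makes at most $8T$ iterations, each with at most $14m$ evaluations.

Now suppose that the output has gap greater than $\Gamma/2$. As $f(x)$ never increases and $\varphi\le f$, the point $x^*$ belongs to every set $Q$ that was formed. So the scheme ended with $s\ge3$.

Each null iteration decreases $\|z-x^*\|^2$ by at least $\|z^+-z\|^2\ge\tau D^2$. The values of $\tau$ in null iterations thus sum to at most $1$. Each successful iteration decreases $f$ by at least $\tau\Gamma/4$, and the total decrease is less than $\Gamma/2$. Their values of $\tau$ thus sum to less than $2$. This contradicts $s\ge3$. ∎

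**Theorem 3.6.** *Suppose that (H1) and (H2) hold. There is an absolute constant $C$ such that Algorithm 1 returns a point with $f(x)-f^*\le\varepsilon$ after at most*

$$13m+Cm\sqrt{\ell R^2/\varepsilon}\tag{3.5}$$

*evaluations. If $\mu>0$, the number of evaluations is also at most*

$$Cm\big(1+\sqrt{\ell/\mu}\big)\ln\big(2+\mu R^2/\varepsilon\big).\tag{3.6}$$

*Proof.* After line 2 we have $f(x)-f^*\le\Gamma$, because $\varphi(x^*)\le f^*$. We claim that also $\Gamma<2^{16}\ell R^2$. Let $u^*$ attain the minimum in line 2, and put $y=(x^*+u^*)/2$. Then $\|y-x_0\|\le R$ and

$$f(u_t)-\varphi_t(y)\ge\tfrac12\big(f^*-\varphi_t(x^*)\big)+\tfrac12\Gamma.$$

If the claim failed, Lemma 3.4, with $x^*$ in place of $x$ and $\delta=\Gamma$, would give $\|y-x_0\|>R$. So the claim holds.

By induction, every call of Scheme 2 satisfies the hypotheses of Lemma 3.5. When $2\Gamma<\mu R^2$, the distance bound follows from strong convexity. In particular, the final point has gap at most $\varepsilon$.

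In every call $D\le R$, so the claim gives $T\le\sqrt{2^{17}\ell R^2/\Gamma}$. The values of $\Gamma$ exceed $\varepsilon$ and are successively halved. Summing a geometric series proves (3.5).

For $\mu>0$, the same sum shows that the calls with $2\Gamma\ge\mu R^2$ cost $O(m\sqrt{\ell/\mu})$ evaluations in total. There are at most $\log_2(2+\mu R^2/\varepsilon)$ other calls, and each has $T\le1+2^9\sqrt{\ell/\mu}$. This proves (3.6). ∎

A standard proximal reduction (see, for example, [5]) gives a bound without convexity.

**Corollary 3.7.** *Let $f$ be twice continuously differentiable, bounded below, and satisfy (H2). Suppose that $-\eta I\preceq\nabla^2f\preceq LI$, where $0<\eta\le\ell\le L$ and $\eta,L$ are known. Then a point with $\|g(x)\|\le\varepsilon$ can be found with $O(m)$ stored vectors and*

$$O\Big(m\sqrt{\frac\ell\eta}\,\ln\frac{2L}\eta\,\Big(1+\frac{\eta(f(x_0)-\inf f)}{\varepsilon^2}\Big)\Big)$$

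*evaluations.*

*Proof.* Given $x_k$ with $\|g(x_k)\|>\varepsilon$, let $h=f+\eta\|\cdot-x_k\|^2$. This function is $\eta$-strongly convex, has a $3L$-Lipschitz gradient, and satisfies (H2) with $3\ell$. Obtain $x_{k+1}$ by applying Algorithm 1 to $h$ from $x_k$, with $\mu=\eta$, $R=\|g(x_k)\|/\eta$ and accuracy $\eta\|g(x_k)\|^2/(36L^2)$. By (3.6), this costs $O(m\sqrt{\ell/\eta}\ln(2L/\eta))$ evaluations.

Put $G=h(x_k)-\min h\ge\|g(x_k)\|^2/(6L)$ and $d=x_{k+1}-x_k$. The gap of $h$ at $x_{k+1}$ is at most $\eta G/(6L)$. Hence $\|\nabla h(x_{k+1})\|^2\le\eta G$ and $f(x_k)-f(x_{k+1})\ge G/2+\eta\|d\|^2$. It follows that

$$\|g(x_{k+1})\|^2\le2\eta G+8\eta^2\|d\|^2\le8\eta\big(f(x_k)-f(x_{k+1})\big).$$

Summing over $k$ bounds the number of calls. ∎

## 4. Lower bounds and comparison of rates

In this section a *method* is a deterministic procedure that makes $N\ge1$ queries and then outputs a point $\hat x$. The answer to a query may be any information determined by $f$ in arbitrarily small neighborhoods of the queried point. This includes the value, the gradient and the Hessian. Storage and computation are unrestricted, and the parameters of the function class may be known. We take $x_0=0$.

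We use the resisting oracle of Nemirovsky and Yudin [16] with a locally smoothed maximum, as in [10]. The new ingredient is a nested, asymmetric smoothing that controls every eigenvalue.

Call $\theta:[0,\infty)\to[0,\infty)$ a *profile* if it is continuous, nondecreasing, positive on $(0,\infty)$, and

$$\theta(tw)\ge t^2\theta(w)\qquad(0\le t\le1,\ w\ge0).\tag{4.1}$$

Fix a profile and $\nu\in(0,1/2]$, and put

$$\gamma=1-\nu,\qquad V=\int_\nu^1\frac{dw}{\theta(w)},\qquad t_i=\max\{\nu,1/i\}.$$

For a small $\zeta>0$, define on $[\nu,1]$

$$\chi(w)=\frac{w(1-w)^{1/3}\theta(w)}{1715}\min\Big\{1,\sqrt{\frac{w-\nu}\zeta}\Big\},\qquad J=\int_\nu^1\frac{w\,dw}{\chi(w)}.$$

The function $(1-w)^{-1/3}$ is increasing and has mean at most $2$ on $[\nu,1]$, while $1/\theta$ is nonincreasing. By Chebyshev's integral inequality, $\lim_{\zeta\to0}J\le3430V$. We fix $\zeta$ so that $J\le2^{13}V$.

Since $1/\chi$ is integrable, $w\mapsto-J-\int_w^1dv/\chi(v)$ maps $[\nu,1]$ increasingly onto an interval $[-S,-J]$. Let $\omega$ be its inverse, extended by $\nu$ on the left and by $1$ on the right. As $\chi$ vanishes at both endpoints, $\omega$ is continuously differentiable, with $\omega'=\chi(\omega)$.

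Put $\psi(s)=\int_0^s\omega$. This function is convex, with $\psi(-S)=-2J$ and $\psi'(-S)=\nu$. Setting $d=2J-\nu S$, we have

$$\psi(s)=s\quad(s\ge-J),\qquad\psi(s)\ge\nu s-d\quad(s\in\mathbb R).\tag{4.2}$$

Taking $s=0$ shows that $d\ge0$. Finally, for $y=(y_0,\dots,y_{K-1})$ define

$$F_K=0,\qquad F_j=F_{j+1}+\gamma^j\psi\big(\gamma^{-j}(y_j-F_{j+1})\big),\quad j=K-1,\dots,0.\tag{4.3}$$

**Lemma 4.1.** *The function $F_0$ is convex and twice continuously differentiable. At every point, the $i$-th largest eigenvalue of $\nabla^2F_0$ is at most $t_i\theta(t_i)$.*

*Proof.* Smoothness follows from that of $\psi$. Fix $y$ and a direction $v$, and put

$$w_j=\omega\big(\gamma^{-j}(y_j-F_{j+1})\big),\qquad a_j=\nabla F_j^Tv,\qquad\rho_j=\prod_{k<j}\Big(\frac{1-w_k}\gamma\Big)^{1/3},\qquad p_j=\rho_jw_j.$$

Since $w_j\in[\nu,1]$, we have $1=\rho_0\ge\rho_1\ge\dots\ge0$ and $\rho_j(1-w_j)^{1/3}\le\rho_{j+1}$. Differentiating (4.3) gives $a_K=0$, $a_j=w_jv_j+(1-w_j)a_{j+1}$ and

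$$v^T\nabla^2F_0v=\sum_j\rho_j^3\chi(w_j)(v_j-a_{j+1})^2\ge0.$$

This proves convexity. By (4.1), $\rho_j^2\theta(w_j)\le\theta(p_j)$, so

$$v^T\nabla^2F_0v\le\frac1{1715}\sum_j\theta(p_j)\rho_{j+1}w_j(v_j-a_{j+1})^2.\tag{4.4}$$

We next prove a Hardy-type inequality. Convexity of the square and $(1-w)^{2/3}\le1-2w/3$ give

$$\rho_ja_j^2\le p_jv_j^2+\rho_j(1-w_j)a_{j+1}^2\le p_jv_j^2+\rho_{j+1}\big(1-\tfrac23w_j\big)a_{j+1}^2.$$

Summing over $j$ yields $\sum_j\rho_{j+1}w_ja_{j+1}^2\le\frac32\sum_jp_jv_j^2$. Since $\rho_{j+1}w_j\le p_j$, it follows that

$$\sum_j\rho_{j+1}w_j(v_j-a_{j+1})^2\le5\sum_jp_jv_j^2.\tag{4.5}$$

Only a few of the $p_j$ can be large. Indeed, $(1-w_j)/\gamma\le1-(w_j-\nu)$, so $\rho_j-\rho_{j+1}\ge\rho_j(w_j-\nu)/3$. Therefore $p_j\le\nu+3(\rho_j-\rho_{j+1})$. Each index in $E=\{j:p_j>7t_i\}$ thus has $\rho_j-\rho_{j+1}>2/i$, and so $|E|<i/2$.

The linear conditions $v_j=a_{j+1}=0$ for $j\in E$ define a subspace of codimension at most $i-1$. On it, (4.4), (4.5) and $\theta(7t_i)\le49\theta(t_i)$ give

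$$v^T\nabla^2F_0v\le\frac{5\cdot7t_i\,\theta(7t_i)}{1715}\|v\|^2\le t_i\theta(t_i)\|v\|^2.$$

The Courant–Fischer theorem completes the proof. ∎

**Lemma 4.2.** *Let $0<\mu\le2^{-15}\nu^2/V$, $R>0$ and $n\ge3N+1$. For every method with $N$ queries there is a function satisfying (H1) such that $\lambda_i(x)\le2t_i\theta(t_i)$ for all $i$ and $x$, and*

$$f(\hat x)-f^*\ge\frac{\mu R^2}4(1-\nu)^{2N}.$$

*Proof.* Take $K=2N$. For orthonormal vectors $q_0,\dots,q_{K-1}$, to be chosen below, let

$$f(x)=F_0(q_0^Tx,\dots,q_{K-1}^Tx)+\tfrac\mu2\|x\|^2.$$

We have $V\ge\nu/\theta(2\nu)\ge\nu/(4\theta(\nu))$, so $\mu\le\nu\theta(\nu)\le t_i\theta(t_i)$. The eigenvalue bound now follows from Lemma 4.1.

*The minimizer.* Put $b=\nu/\mu$ and $y_j^*=-b\gamma^j$. The bound on $\mu$ gives $\nu b\ge4J\ge2\nu S+d$. By (4.2), $F_j\ge\nu y_j+\gamma F_{j+1}-d\gamma^j$. Backward induction gives

$$F_j(y^*)\ge-\gamma^j\frac{\nu b+d}{1-\gamma^2}.$$

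Consequently,

$$\gamma^{-j}\big(y_j^*-F_{j+1}(y^*)\big)\le-b+\frac\gamma{1+\gamma}\Big(b+\frac d\nu\Big)\le-\frac b2+\frac d{2\nu}\le-S.$$

All the weights $w_j$ therefore equal $\nu$ at $y^*$, and $\partial F_0/\partial y_j=\nu\gamma^j=-\mu y_j^*$ there. Hence $x^*=\sum_jy_j^*q_j$ minimizes $f$.

Its norm does not depend on the choice of the $q_j$. A rescaling $f\mapsto s^2f(\cdot/s)$, fixed in advance, makes this norm equal to $R$ and preserves the Hessian bounds. We suppress it in the notation.

*The answers.* Denote the queries by $x^{(0)},\dots,x^{(N-1)}$ and put $x^{(N)}=\hat x$. When $x^{(t)}$ is presented, choose a unit vector $q_t$ orthogonal to $x^{(0)},\dots,x^{(t)}$ and to the earlier $q_j$. At the end, choose the remaining $q_j$ orthogonal to all $N+1$ points. The dimension permits these choices.

At $x^{(t)}$, all coordinates $y_j$ with $j\ge t$ vanish, whichever later vectors are chosen. Thus $y_t-F_{t+1}=0$ there. By continuity and (4.2), $F_t=y_t$ in a neighborhood. So near $x^{(t)}$ the function $f$ is determined by $q_0,\dots,q_t$, and each query can be answered consistently with the final function.

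Finally, $q_j^T\hat x=0$ for $j\ge N$. Therefore

$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge\frac{\sum_{j=N}^{2N-1}\gamma^{2j}}{\sum_{j=0}^{2N-1}\gamma^{2j}}=\frac{\gamma^{2N}}{1+\gamma^{2N}}\ge\frac{\gamma^{2N}}2.$$

Strong convexity gives the result. ∎

We will use the elementary bound

$$\prod_{i\ge1}\max\{1,a/i\}=\frac{a^{\lfloor a\rfloor}}{\lfloor a\rfloor!}\le e^a\qquad(a>0).\tag{4.6}$$

**Theorem 4.3.** *Let $m\ge1$, $\ell>0$, $R>0$ and $n\ge3N+1$, and fix a method with $N$ queries.*

*(i) If $0<\mu\le2^{-24}\ell$, there is a function satisfying (H1) and (H2) with*

$$f(\hat x)-f^*\ge\frac{\mu R^2}4\exp\Big(-2^{13}\frac Nm\sqrt{\frac\mu\ell}\Big).$$

*(ii) If $N\ge m$, there is a function satisfying (H1) with $\mu=0$ and (H2) with*

$$f(\hat x)-f^*\ge2^{-29}\,\frac{m^2\ell R^2}{N^2}.$$

*In both cases $\lambda_i(x)\le\ell\max\{1,m/(3i)\}^3$ for all $i$ and $x$.*

*Proof.* For (i), put $a=m/3$ and

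$$\theta(w)=\frac{\ell a}4(1+a^2w^2),\qquad\nu=\frac{2^9}a\sqrt{\frac\mu\ell}.$$

Then $a\nu\le1/8$, $\nu\le3/8$ and $V\le2\pi/(\ell a^2)$. Hence $2^{-15}\nu^2/V\ge\mu$, and Lemma 4.2 applies. It gives

$$\lambda_i(x)\le\tfrac\ell2\big(at_i+(at_i)^3\big)\le\ell\max\{1,a/i\}^3.$$

By (4.6), condition (H2) holds. The error bound follows from $(1-\nu)^{2N}\ge e^{-4\nu N}$.

For (ii), apply (i) with $\mu=2^{-24}\ell m^2/N^2$ and use $e^2<8$. ∎

Theorems 3.6 and 4.3 prove (1.4). A method with fewer than $m$ queries is covered by adding idle queries. With $m=3r$, the hard functions satisfy (1.2) for every $L\ge r^3\ell$. This proves the multiplicative lower bound stated in the introduction.

We now allow arbitrary bounds $\ell_1\ge\ell_2\ge\dots>0$. Consider the functions, in all dimensions, that satisfy (H1) with $\mu=0$ and $\lambda_i(x)\le\ell_i$ for all $i$ and $x$. Let $\mathcal E(N)$ be the infimum, over methods with $N$ queries, of the worst-case error on this class. Let $\mathcal N(\varepsilon)$ be the least $N\ge1$ with $\mathcal E(N)\le\varepsilon$.

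**Theorem 4.4.** *(i) Put*

$$\mathcal Q=\min_{r\ge1}\,r\Big(1+\sqrt{\ell_rR^2/\varepsilon}\Big),\qquad\Lambda=\ln\big(e+\ell_1R^2/\varepsilon\big).$$

*There are absolute constants $c,C>0$ such that $c\,\mathcal Q/\sqrt\Lambda\le\mathcal N(\varepsilon)\le C\mathcal Q\Lambda$.*

*(ii) If $\ell_i=Li^{-\beta}$ with $\beta\ge0$ and $\beta\ne2$, then*

$$\mathcal E(N)=\Theta\big(LR^2N^{-\max\{2,\beta\}}\big),$$

*with constants depending only on $\beta$. For $\beta=2$ the upper bound holds, and the lower bound holds after division by $\ln(2N)$.*

*All the upper bounds need only function values and gradients.*

*Proof.* For the upper bound in (i), take a minimizing $r$. Condition (H2) holds with $\ell=\max\{\ell_r,\varepsilon/R^2\}$ and $m=\lceil r\Lambda\rceil$. Now apply (3.5).

For the upper bound in (ii), estimate (3.5) gives error $O(m^2\ell R^2/N^2)$ whenever $N\ge26m$. If $\beta\le2$, use $m=1$ and $\ell=L$. If $\beta>2$, use $m=\lfloor N/26\rfloor$ and $\ell=L(\beta/m)^\beta$, which satisfy (H2) by (4.6). For $N<26$ it suffices to return $x_0$.

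For the lower bounds, let $b\in[1,3]$ and $A>0$. Apply Lemma 4.2 with

$$n=3N+1,\qquad\nu=\frac1{2N},\qquad\theta(w)=\frac{Aw^{b-1}}{16},\qquad\mu=\frac{2^{-15}\nu^2}V.$$

For $i\le n$ we have $t_i\le2/i$, and $(1-\nu)^{2N}\ge1/4$. We obtain a function with

$$\lambda_i(x)\le Ai^{-b},\qquad f(\hat x)-f^*\ge\frac{2^{-25}AR^2}{N^2\int_{1/(2N)}^1w^{1-b}\,dw}.\tag{4.7}$$

For (ii), take $b=\max\{1,\beta\}$ and $A=L$ if $\beta\le3$. If $\beta>3$, take $b=3$ and $A=L(4N)^{3-\beta}$. The integral in (4.7) is $O(1)$ for $b<2$, equals $\ln(2N)$ for $b=2$, and is $O(N^{b-2})$ for $b>2$. This gives the stated bounds.

For (i), take $N=\mathcal N(\varepsilon)$, $b=2$ and $A=\min_{r\le4N}r^2\ell_r$. Then (4.7) implies $\mathcal Q\le4N+O(N\sqrt{\ln(2N)})$. The upper bound already proved, with $\mathcal Q\le1+\sqrt{\ell_1R^2/\varepsilon}$, gives $\ln(2N)=O(\Lambda)$. This completes the proof. ∎

Table 1 compares these rates with the classical rate for quadratics. There, conjugate gradients can spend half of the steps eliminating the largest eigenvalues.

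**Table 1.** Error after $N$ evaluations, in units of $LR^2$, when $\lambda_i(x)\le Li^{-\beta}$.

| Decay | Convex quadratics | General convex functions |
|---|---|---|
| $0\le\beta<2$ | $O(N^{-2-\beta})$ | $\Theta(N^{-2})$ |
| $\beta=2$ | $O(N^{-4})$ | $\Omega(N^{-2}/\ln(2N))$ and $O(N^{-2})$ |
| $\beta>2$ | $O(N^{-2-\beta})$ | $\Theta(N^{-\beta})$ |

The case $\beta=3/2$ shows that a uniform bound on the trace of the Hessian does not by itself improve the order of Nesterov's rate.

## 5. Concluding remarks

For convex functions, pointwise bounds on the Hessian eigenvalues are enough to remove a few stiff directions, however quickly these directions turn. Under (1.3), a method with $O(m)$ stored vectors and an adaptive radius attains the complexities (1.4). In high dimension, exact Hessians and unlimited storage improve the deterministic worst case by at most a constant factor. Among polynomial decay laws for the spectrum, $i^{-2}$ is the threshold beyond which the exponent of Nesterov's rate improves.

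The results concern evaluation counts in exact arithmetic. The constants are large, and we have not tested Algorithm 1 numerically. We do not claim the upper bounds for the BFGS-based algorithm of [1], and it remains open whether a method with a quadratic limited memory model can attain them. The logarithmic gaps in Theorem 4.4 and lower bounds for randomized methods are also left open.
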